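# Tailored graph ensembles fitted to scale-free random graphs: sharp limits on their use as proxies or null models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We tailor the graph ensemble of Annibale, Coolen, Fernandes, Fraternali and Kleinjung to the unsmoothed degree correlations of a network that has no structure beyond its degrees. The network is a uniformly random simple graph on $N\to\infty$ nodes with independent degrees, where $p(k)\sim Ak^{-\gamma}$, $\gamma>2$ and $p(1)>0$. We prove that the degree-preserving tailored null model has polynomially more loops of fixed length $2b$ than the network exactly when $2+\sqrt{1-1/b}<\gamma<4$. A motif test then rejects a true null hypothesis. For $3<\gamma<4$, every kernel that reproduces the measured correlations on average has an expected excess of at least the same order. For $2<\gamma<3$ the null model copies almost all short odd loops node for node, while for $\gamma>4$ each short loop count has the correct limit law. As a proxy, the ensemble predicts a vanishing percolation threshold for $3<\gamma<2+\sqrt2$, where the true threshold is positive, and the correct threshold for $\gamma>7/2$.

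## 1. Introduction

A feature of a biological or technological network is usually judged against random graphs that share some of its simpler features. The same random graphs often stand in for the network when a process on it is to be analysed. In both roles one hopes that retaining more of the observed structure gives a better model. But the retained structure is measured on one sample, so the model can also inherit noise.

Annibale et al. [1] gave an explicit ensemble that targets both a degree distribution and a degree correlation function $\Pi(k,k')$. They proposed inserting the measured $\Pi$ and using the result as a proxy, or as a null model for motifs such as short loops. Their derivation holds $\Pi$ fixed as $N\to\infty$. In a scale-free network the number of distinct degrees grows like $N^{1/\gamma}$ [2], and many entries of the measured $\Pi$ rest on a single link.

Loops are well understood in scale-free models with no fitted correlations [3, 4, 5]. In particular, Gao et al. [3] showed that for $2<\gamma<3$ the triangles of a uniform graph lie on nodes of degree about $\sqrt N$. The closest work we know on fitted models is by Shao and Le [6], who showed that resampling from an estimated Chung–Lu model biases network statistics. Percolation with given degree correlations was treated in [7, 8], and the theory was tested with measured correlations in [9].

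Here we determine when the fitting step itself changes the answer. We apply the recipe of [1] to a power-law graph drawn from the simplest member of their family, so that the null hypothesis is exactly true. Assuming $p(1)>0$, we find the growth exponent of every short loop count in the fitted model (Theorem 1). For $3<\gamma<4$ we show that no kernel reproducing the measured correlations removes the spurious loops (Theorem 2). For $\gamma>3$, apart from three boundary values, we find the asymptotics of the eigenvalue that sets the predicted percolation threshold (Theorem 3).

## 2. Definitions and properties of the test networks

### 2.1. Networks, degree classes and tailored ensembles

Throughout, $p$ is a fixed distribution on $\{1,2,\dots\}$ with
$$p(1)>0,\qquad p(k)\sim Ak^{-\gamma},\qquad A>0,\quad\gamma>2 .$$
The degrees $k_1,\dots,k_N$ are independent samples from $p$, conditioned to be graphical. That event has probability tending to $1/2$ [10]. The *network* $\mathbf c$ is uniform among simple graphs with these degrees.

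The nodes of degree $k$ form a *class* of size $n_k$. Sums over degrees run over nonempty classes only. A node is a *singleton* if it is alone in its class, a *leaf* if its degree is one, and *inner* if it is not a leaf. The *volume* of a set is the sum of its degrees, and $M=N\bar k$ is the total volume. A *cell* is an unordered pair of classes, identified with the node pairs joining them. Let $J_{kk'}$ count the ordered pairs of adjacent nodes of $\mathbf c$ with degrees $(k,k')$.

For a symmetric array $q_{kk'}\in[0,1)$, put $y=q/(1-q)$, and abbreviate $q_{uv}=q_{k_uk_v}$ and $y_{uv}=y_{k_uk_v}$. The ensembles of [1] with prescribed degrees are
$$\mathrm{Prob}(\mathbf c')\propto\prod_{u<v}y_{uv}^{\,c'_{uv}}\prod_u\delta_{k_u,k_u(\mathbf c')},\tag{1}$$
where $q=\bar kQ/N$ in terms of their kernel $Q$. The law of $\mathbf c$ is (1) with $y_{kk'}=kk'/M$, because separable weights cancel.

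The canonical kernel of [1] is $Q^\star=\Pi(k,k'|\mathbf c)kk'/\bar k^2$. Substituting their definition of the measured $\Pi$ gives
$$q_{kk'}=\Big(1-\frac1N\Big)\frac{J_{kk'}}{n_k(n_{k'}-\delta_{kk'})},\tag{2}$$
with $0/0=0$. The *tailored null model* $\mathbf c'$ is drawn from (1) and (2). It keeps the degrees of $\mathbf c$, as in section 4.3 of [1].

### 2.2. Properties of the degree classes

We write
$$K=(AN)^{1/\gamma},\qquad h_k=(K/k)^\gamma,\qquad \eta=3-\gamma,$$
and, for $\gamma>3$, $\nu=\langle k(k-1)\rangle/\langle k\rangle$, with moments taken under $p$. "Whp" means with probability tending to one. "Negligible" means smaller than every negative power of $N$. Constants $C$ do not depend on $N$, and $(n)_b$ is a falling factorial.

The following hold whp.

- **(D1)** $M\sim N\langle k\rangle$, $n_j\sim Np(j)$ for fixed $j$, and $k_{\max}=N^{1/(\gamma-1)+o(1)}$. Sets of $o(N)$ nodes have volume $o(N)$. If $\gamma>3$, then $\sum_kk^2n_k\sim N\langle k^2\rangle$.
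- **(D2)** Uniformly over nonempty classes, $n_k=\max(1,h_k)N^{o(1)}$.
- **(D3)** For fixed $m\ge1$ and all $x\ge K$, at most $xh_x^mN^{o(1)}$ degrees $k\in[x,2x]$ have $n_k\ge m$.
- **(D4)** For fixed $n\ge1$ and $0<x_1<x_2$, the number of $k\in[x_1K,x_2K]$ with $n_k=n$ is asymptotic to $K\int_{x_1}^{x_2}e^{-x^{-\gamma}}x^{-\gamma n}\,dx/n!$.
- **(D5)** If $\gamma<3$, the number of nodes with degree in $[x_1\sqrt N,x_2\sqrt N]$ is of order $N^{\eta/2}$. All but a fraction $o(1)$ of them are singletons.

These are routine facts about independent samples. (D1) uses the law of large numbers and the tail of $p$, (D2) Chernoff's bound, and (D3) Markov's inequality on dyadic intervals. (D4) follows from the Poisson limit for pairs of class sizes and Chebyshev's inequality. (D5) uses $h_{\sqrt N}\to0$.

From (D1), (D3) and (D4) we also get, for fixed $d$,
$$\sum_kk^d\le N^{o(1)}\max(K^{d+1},k_{\max}^d),\qquad \sum_kk=K^2N^{o(1)}.\tag{3}$$
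Unless we say otherwise, proofs are conditional on degrees with these properties.

## 3. Random graphs tailored to a single network

### 3.1. Asymptotic link probabilities

Call an array $q$ *regular* if $\sum_{v\ne u}q_{uv}\le k_u$ for all $u$ and, for some $L=L_N\to\infty$ with $L\le\log N$,
$$q_{kj}=(1+o(1))\,kj/M\quad\text{uniformly in all $k$ and all $j\le L$}.$$
The array defining $\mathbf c$ is regular. The next two statements are proved in the appendix.

- ***Lemma 1 (regularity of the measured array).*** *Except with negligible probability, the array (2) is regular.*

- ***Lemma 2 (links in a regular ensemble).*** *Draw a graph from (1) with regular $q$, and let $F$ be a set of boundedly many pairs of inner nodes. The following hold uniformly, up to negligible additive errors.*

  *(a) All pairs in $F$ are linked with probability at most $C\prod_{uv\in F}q_{uv}$.*

  *(b) If all endpoints have degree at least $\log^2N$, each link pattern on $F$ has $1+o(1)$ times its probability under independent links with probabilities $q_{uv}$.*

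  *(c) If all endpoints have bounded degree, and $u$ lies in $i_u$ pairs of $F$, all pairs are linked with probability $(1+o(1))M^{-|F|}\prod_u(k_u)_{i_u}$.*

For uniform graphs, (b) is essentially Lemma 3 of [3]. We need it for the rough array (2), whose entries between large degrees may be anywhere from $0$ to $1-1/N$.

### 3.2. Sums over closed walks

Put $f_{kk'}=\min(1,kk'/M)$ and $\lambda_{kk'}=n_kn_{k'}f_{kk'}$. Consider a closed walk of length $\ell$ on the inner classes. Suppose it visits class $v$ exactly $m_v$ times and crosses cell $e$ exactly $\mu_e$ times. Expand $J_e^{\mu_e}$ over tuples of node pairs and apply Lemma 2(a) to $\mathbf c$. Tuples with $i$ distinct pairs contribute a factor at most $C\lambda_e^i$, so up to a negligible error
$$\mathbb E\prod_eJ_e^{\mu_e}\le C\prod_e(\lambda_e+\lambda_e^{\mu_e}).\tag{4}$$

We record each term on the right by a connected multigraph $G$, called a *diagram*. Its vertices stand for the visited classes. A cell is drawn either $\mu_e$ times or only once. If it is drawn once although $\mu_e\ge2$, we call it *merged*. For fixed $\ell$ there are boundedly many diagrams. With $d_v$ the degree of $v$ in $G$, define
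$$\Phi(G)=\sum\ \prod_vn_v^{\,d_v-m_v}\mathbf 1[n_v\ge m_v]\prod_{e\in G}f_e ,\tag{5}$$
where the sum assigns distinct classes to the vertices.

Let $X_\ell$ count loops of length $\ell$, meaning cycle subgraphs that need not be induced. A walk on classes has at most $\prod_v n_v^{m_v}\mathbf 1[n_v\ge m_v]$ realizations by distinct nodes. Also $q_{kk'}\le2J_{kk'}/(n_kn_{k'})$. Lemmas 1 and 2(a) and equation (4) therefore give
$$\mathbb EX_\ell(\mathbf c')\le C\sum_G\Phi(G)+o(1),\qquad \mathbb EX_\ell(\mathbf c)\le C\Phi_0+o(1).\tag{6}$$
Here $\Phi_0$ is the total weight of diagrams with no merged cell. Up to constants, it is the sum of $\prod f_{uv}$ over all potential $\ell$-loops on inner nodes. The bounds (6) remain valid if both sides are restricted to a given set of walks.

Repeatedly prune vertices of degree one from $G$, stopping at a single vertex if $G$ is a tree. Otherwise call what remains the *core*. Let $t$ be the number of pruned edges and $a$ the number of core edges. A pruned edge is a bridge, so it is crossed an even number of times and is merged. Hence $a+2t\le\ell$, and trees occur only for even $\ell$.

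- ***Lemma 3 (weight of a diagram).*** *If $G$ is a tree, then $\Phi(G)\le K^{1+\eta t+o(1)}$. Otherwise:*

  *(a) For $\gamma\le3$, $\Phi(G)\le N^{\eta(a/2+t/\gamma)+o(1)}$.*

  *(b) For $\gamma>3$, $\Phi(G)=o(1)$ if some cell is merged, and $\Phi_0=O(1)$.*

*Proof.* Write $d_v=a_v+t_v$ for the core and pruned edges at $v$, and put $\beta_v=2m_v-d_v$. Since pruned edges are merged, $\beta_v\ge t_v$.

Let $\theta=\min\{1,(\gamma-1)/2\}$. Use $f\le(kk'/N)^\theta$ on core edges and $f\le kk'/N$ on pruned edges. Dropping distinctness, (5) is at most a product of vertex factors
$$\sum_kn_k^{\,d_v-m_v}\mathbf 1[n_k\ge m_v]\,(k/\sqrt N)^{D_v},\qquad D_v=\theta a_v+t_v\le(\gamma-1)m_v .$$

We estimate these on dyadic intervals $[x,2x]$, up to factors $N^{o(1)}$. For $x\ge K$, (D2) and (D3) give a bound proportional to $x^{1-\gamma m_v+D_v}$, which is nonincreasing. For $x\le K$, (D2) gives a pure power of $x$. So only $x=K$ and $x=1$ matter, and they give
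$$K^{1-(\gamma-2)D_v/2}\quad\text{and}\quad K^{\gamma[(1-\theta)a_v-\beta_v]/2}.$$
Using $\beta_v\ge t_v$, the vertex factor is at most $K^{\psi_v-(\gamma-2)t_v/2+o(1)}$, where
$$\psi_v=\max\{1-(\gamma-2)\theta a_v/2,\ \ \gamma(1-\theta)a_v/2-\beta_v\}.$$

Outside the core $\psi_v=1$. A tree thus has total exponent $t+1-(\gamma-2)t=1+\eta t$. Any other diagram has exponent $\eta t+\sum_{\rm core}\psi_v$, and $a_v\ge2$ on its core.

For $\gamma\le3$ we have $1-(\gamma-2)\theta=\gamma\eta/2$ and $1-\theta=\eta/2$. Hence $\psi_v\le\gamma\eta a_v/4$ on the core, which proves (a).

For $\gamma>3$ we have $\psi_v\le\max(\eta,-\beta_v)\le0$ on the core. A merged cell forces $t\ge1$, or $\beta_v\ge1$ at a core vertex, so the exponent is then negative. Finally, $\Phi_0\le C(\sum_kk^2n_k/M)^\ell=O(1)$. ∎

## 4. Tailored ensembles as null models and as proxies

### 4.1. Short loops in the canonical null model

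***Theorem 1.*** *Let $\mathbf c,\mathbf c'$ be as in section 2.1, and fix $\ell\ge3$.*

- *(i) Growth exponents. Whp $1+X_\ell(\mathbf c)=N^{\alpha+o(1)}$ and $1+X_\ell(\mathbf c')=N^{\alpha'+o(1)}$, where $\alpha=\max\{0,\ell(3-\gamma)/2\}$. For odd $\ell$, $\alpha'=\alpha$. For $\ell=2b$,*
$$\alpha'=\max\Big\{\alpha,\ \frac{4-\gamma}{\gamma},\ \frac{1+b(3-\gamma)}{\gamma}\Big\}.$$
*Thus $\alpha'>\alpha$ exactly when $\ell=2b$ and $2+\sqrt{1-1/b}<\gamma<4$.*

- *(ii) Spurious even loops. For $3<\gamma<4$ and $\ell=2b$, whp*
$$X_{2b}(\mathbf c')=(1+o(1))\frac{I_b^2A^{4/\gamma}}{4b\langle k\rangle}N^{4/\gamma-1},\qquad I_b=\frac1\gamma\sum_{n\ge b}\frac{\Gamma(n-2/\gamma)}{(n-b)!\,n^{2b-1}}.$$

- *(iii) Copied odd loops. For $2<\gamma<3$ and odd $\ell$, whp only $o(X_\ell(\mathbf c))$ loops of length $\ell$ belong to exactly one of $\mathbf c,\mathbf c'$. Yet the two graphs share only $o(N)$ links.*

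- *(iv) Correct limit laws. Let $\gamma>4$, or let $\gamma>3$ with $\ell$ odd. Then $X_\ell(\mathbf c)$ converges to the Poisson law with mean $\nu^\ell/2\ell$. The conditional law of $X_\ell(\mathbf c')$ given $\mathbf c$ converges in probability to the same law.*

When $\alpha'>\alpha$, the one-sided p-value $\mathrm{Prob}[X_\ell(\mathbf c')\le X_\ell(\mathbf c)\mid\mathbf c]$ tends to zero in probability. The test then reports that a uniformly random graph avoids $\ell$-loops. For squares this happens when $2.707\ldots<\gamma<4$.

*Proof of (i).* The upper bounds follow from (6), Lemma 3 and Markov's inequality, since $a/2+t/\gamma\le\ell/2$, and $1\le t\le\ell/2$ for trees.

For the lower bounds, apply Lemma 2(b) first to $\mathbf c$ and then to $\mathbf c'$. Consider cells joining distinct classes of bounded size and of degree at least $\log^2N$. Boundedly many such cells are independent, jointly in the two graphs, up to a factor $1+o(1)$. A sum of bounded nonnegative variables, one per cell, is therefore concentrated whenever its mean diverges. We use three constructions.

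1. Let $\gamma<3$, and take the singletons with degree in $[\sqrt N,2\sqrt N]$. Their number is of order $N^{\eta/2}$, and their link probabilities in $\mathbf c$ are bounded below. By the second moment method they span order $N^{\ell\eta/2}$ loops. Each link among them has $q=1-1/N$ in (2), so all but a fraction $o(1)$ of these loops persist in $\mathbf c'$.

2. Let $\ell=2b$ and $\gamma<4$. There are order $K^2$ cells joining classes of size $b$ with degrees in $[K,2K]$. Each holds exactly one link of $\mathbf c$ with probability of order $K^2/N$. It then has $q\sim b^{-2}$, so it is full in $\mathbf c'$ with probability bounded below. This gives order $K^4/N$ loops.

3. Let $\ell=2b$ and $\gamma<3$. Fix a class of size $b$ with degree in $[K,2K]$. By the same reasoning, whp order $K\cdot K^2/N\asymp K^\eta$ singletons with degree in $[K,2K]$ are joined in $\mathbf c'$ to the whole class. Any $b$ of them form a $2b$-loop with it. By Markov's inequality this holds for most of the order $K$ such classes, giving order $K^{1+b\eta}$ loops.

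These match the upper bounds. For $\gamma<3$, the inequality $(1+b\eta)/\gamma>b\eta$ is equivalent to $(\gamma-2)^2>1-1/b$, which gives the stated range.

*Proof of (ii).* Fix a large $T$. First count loops lying inside one cell, between distinct classes with degrees in $[K/T,TK]$ and sizes $n,n'\le T$.

Such a cell holds one link of $\mathbf c$ with probability $(1+o(1))nn'kk'/M$, and more links with probability of smaller order. Given one link, each of its $(n)_b(n')_b/2b$ potential loops appears in $\mathbf c'$ with probability $(1+o(1))(nn')^{-2b}$. The count is therefore concentrated at
$$\frac{1+o(1)}{4bM}\Big(\sum k\,(n_k)_b\,n_k^{1-2b}\Big)^2,$$
where the sum runs over the selected classes. We now use (D4) and
$$\int_0^\infty x\,e^{-x^{-\gamma}}x^{-\gamma n}dx=\Gamma(n-2/\gamma)/\gamma .$$
They show that the sum, divided by $K^2$, tends to $I_b$ as $N\to\infty$ and then $T\to\infty$.

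We bound the remaining loops by (6). By Lemma 3, every diagram other than a single merged edge contributes $o(K^{1+\eta})$. That diagram contributes at most
$$\frac CM\Big(\sum_kk\Big)\Big(\frac{K^2}{T^2}+\sum_{k>TK}kn_k+\frac1T\sum_kk\Big).$$
Averaged over the degrees, $\sum_{k>TK}kn_k$ is $O(T^{2-\gamma}K^2)$, and $\sum_kk$ is $O(K^2)$. So the remainder is an arbitrarily small multiple of $K^4/N$ in probability when $T$ is large.

*Proof of (iii).* Let $R$ be the set of singletons with degree in $[\sqrt N/T,T\sqrt N]$. Inside $R$, a pair unlinked in $\mathbf c$ has $q=0$, and a link of $\mathbf c$ persists with probability $1-o(1)$. So the loops inside $R$ agree up to $o(N^{\ell\eta/2})$.

For the other loops we use (6). There are no tree diagrams. A diagram with a merged cell has $a<\ell$, so $a/2+t/\gamma<\ell/2$ and its weight is $o(N^{\ell\eta/2})$. By (D5), the same bound holds for loops that have all degrees in the window but use a non-singleton.

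It remains to bound the part of $\Phi_0$ with a degree outside the window. We use a dyadic version of the cyclic change of variables in [4]. Average over the degrees, and place the $i$th node of the loop at degree scale $2^{j_i}\sqrt N$, with $j_i\in\mathbb Z$. Put $s_i=j_i+j_{i+1}$, cyclically. The contribution is at most
$$CN^{\ell\eta/2}\prod_i2^{-(\gamma-1)s_i/2}\min(1,2^{s_i})\le CN^{\ell\eta/2}\prod_i2^{-\eta|s_i|/2}.$$
For odd $\ell$ the map $j\mapsto s$ is injective. The products are therefore summable over $j$, and the part of the sum outside the window vanishes as $T\to\infty$. Construction 1 shows that $X_\ell(\mathbf c)$ is at least of order $N^{\ell\eta/2}$, which proves the first claim.

Now take a link $uv$ of $\mathbf c$ with both degrees at most $T$. By symmetry within classes, it lies in $\mathbf c'$ with probability at most $T/(n_{k_v}-1)=o(1)$. The other links form an arbitrarily small fraction when $T$ is large. This proves the second claim.

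*Proof of (iv).* By Lemma 3, all diagrams with a merged cell now contribute $o(1)$. In either graph, the expected number of loops through a node of degree above $T$ is thus at most $C\sum_{k>T}k^2n_k/M+o(1)$.

For the other loops we compute factorial moments in any regular ensemble. Put $\nu_T=\sum_{k\le T}k(k-1)p(k)/\langle k\rangle$. By Lemma 2(c), vertex-disjoint $j$-tuples of loops contribute $(\nu_T^\ell/2\ell)^j+o(1)$. Overlapping tuples span more links than nodes, and contribute $O(1/N)$ by Lemma 2(a). The method of moments, followed by $T\to\infty$, completes the proof. ∎

Part (iii) bears on the Hamming distance, which [1] uses to check that a null model differs from the data. For $2<\gamma<3$ this distance tends to its maximal value, although the two graphs have almost exactly the same triangles.

### 4.2. A lower bound for all kernels

The canonical kernel is only an asymptotic solution of the tailoring problem, so one might hope that a more accurate kernel removes the spurious loops. The next result rules this out. We write $\langle\cdot\rangle_q$ for averages in (1). A *$(b,b)$-biclique* is a complete bipartite subgraph with $b$ nodes on each side.

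***Theorem 2.*** *Let $\mathbf c$ be as in section 2.1 with $3<\gamma<4$, and fix $\delta>0$ and $b\ge2$. There is $\kappa>0$ such that whp the following holds. Every ensemble (1) on the degrees of $\mathbf c$ that satisfies*
$$\langle J_{kk'}\rangle_q\ge\delta\,J_{kk'}(\mathbf c)\quad\text{for all }k,k'\tag{7}$$
*contains on average at least $\kappa N^{4/\gamma-1}$ $(b,b)$-bicliques, and hence at least that many $2b$-loops.*

The kernel may depend on $\mathbf c$ in any way. Since $\kappa$ is uniform, the bound passes to limits of ensembles (1). It therefore covers the maximum entropy ensemble that matches the measured $\Pi$ exactly on average. By contrast, Lemma 2(a) shows that $\mathbf c$ contains a $(2,3)$-biclique with probability only $O(k_{\max}^2/N)=o(1)$.

*Proof.* Let $r_u$ be the number of leaves adjacent to an inner node $u$, and let $s$ be the number of leaf–leaf links. We first show that in every ensemble (1),
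$$\mathrm{Var}\,r_u\le4k_u,\qquad \mathrm{Var}\,s\le n_1.\tag{8}$$
We superpose two independent samples, red and blue, a device familiar from the theory of matchings [11].

Discard the common links. At each node other than $u$, pair the remaining red and blue links by a uniformly random bijection. This splits the links into alternating closed trails and at most $k_u$ alternating trails with both ends at $u$.

Condition on the common links, the uncoloured remaining links and the pairings. All alternating colourings that give $u$ equally many links of each colour are then equally likely, because the product of weights and the number of pairings are unchanged. So the even trails at $u$ are coloured independently, and a uniformly random half of the odd trails have red ends.

The difference between the two values of $r_u$ is a signed sum over these trails, with coefficients of size at most 2. For either kind of sign, the second moment is at most twice the sum of the squared coefficients. Hence $2\,\mathrm{Var}\,r_u\le8k_u$.

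For $s$, take $2n_1$ leaf labels, give a uniformly random half to each sample, and pair links at all inner nodes. There are $n_1$ trails joining leaves, and again a uniformly random half of the odd ones have red ends. The difference between the two values of $s$ is the signed count of trails of length one. This proves (8).

By Lemma 1 and (7), $\langle r_u\rangle_q$ is of order $k_u$ and $\langle s\rangle_q$ is of order $N$. By Lemma 2(b), whp order $K^4/N$ cells between distinct classes of size $b$, with degrees in $[K,2K]$, hold a link of $\mathbf c$. Fix such a cell $(k,k')$, and condition on all inner pairs outside it.

By (8), with probability $1-o(1)$ this conditioning leaves $s\asymp N$, and $r_u\asymp k_u$ at the $2b$ nodes. The exact formula (A.1) of the appendix then shows that all conditional odds of links in the cell are within constant factors of the single number
$$\rho=\frac{y_{kk'}\,y_{11}\,kk'}{y_{k1}\,y_{k'1}\,M}.$$
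So the cell is nonempty with probability at most $C\rho+o(1)$. By (7) that probability is at least $\delta/b^2$, and $\rho$ is bounded below. The cell is therefore full with probability bounded below. Summing over the cells proves the theorem. ∎

### 4.3. The percolation threshold of the proxy

As a proxy, the ensemble is usually analysed in its own infinite-size limit, with the measured $p$ and $\Pi$ held fixed. The predicted bond percolation threshold is then $\min(1,1/\Lambda)$ [7, 8], where $\Lambda$ is the largest eigenvalue of the branching matrix
$$B_{kk'}=(k'-1)\,J_{kk'}/(kn_k).$$
For $\gamma>3$ the true threshold of $\mathbf c$ is $\min(1,1/\nu)$ [12].

***Theorem 3.*** *Let $\mathbf c$ be as in section 2.1. If $3<\gamma<2+\sqrt2$, then whp*
$$\Lambda=N^{\xi+o(1)},\qquad \xi=\frac12\Big(\frac1{\gamma-1}+\frac2\gamma-1\Big)>0 .$$
*For larger $\gamma$, in probability,*
$$\Lambda\to\begin{cases}\max(\nu,\sqrt2),&2+\sqrt2<\gamma<7/2,\\ \max(\nu,1),&7/2<\gamma<4,\\ \nu,&\gamma>4.\end{cases}$$
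*For every $\gamma>7/2$, $\min(1,1/\Lambda)\to\min(1,1/\nu)$ in probability.*

In the first range, ignoring the measured correlations gives the right threshold, whereas using them gives zero. The divergence comes from a star, as it does for adjacency spectra [13]. Here the star consists only of the largest hub and its neighbours in small classes.

*Proof.* The nonzero eigenvalues of $B$ are those of the symmetric matrix on inner classes
$$S_{kk'}=J_{kk'}\Big[\frac{(1-1/k)(1-1/k')}{n_kn_{k'}}\Big]^{1/2},$$
so $\Lambda=\|S\|$. Put $\hat\nu=\sum_kk^2n_k/M=O(1)$ and $\sigma=k_{\max}\sum_kk/M=N^{2\xi+o(1)}$. Note that $\xi$ changes sign at $\gamma=2+\sqrt2$.

*A trace bound.* Let $\tilde S$ retain only some cells of $S$, all satisfying $(n_kn_{k'})^{-1/2}\le\zeta$. By (4), $\mathbb E\,\mathrm{tr}\,\tilde S^\ell$ is bounded by the weights (5), restricted to those cells and without the indicators.

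In such a weight, a pruned edge carries $f_e(n_kn_{k'})^{1-\mu_e/2}\le f_e\zeta^{\mu_e-2}$. A core edge carries $f_e(n_kn_{k'})^{1/2}$, times at most $\zeta^{\mu_e-1}$ if it is merged. Summing over the pruned vertices in order gives a factor at most $\sigma$ for each. A core vertex gives $\sum_k(k^2n_k/M)^{a_v/2}\le\hat\nu^{a_v/2}$, and the last vertex of a tree gives at most $N$. A diagram therefore contributes at most
$$C\hat\nu^a\sigma^t\zeta^{\ell-a-2t}\quad\text{if it has a core},\qquad CN\sigma^t\zeta^{\ell-2t}\quad\text{if it is a tree}.\tag{9}$$

*The range $3<\gamma<2+\sqrt2$.* Taking $\zeta=1$ gives $\mathbb E\,\mathrm{tr}\,S^\ell\le CN\sigma^{\ell/2}$ for every even $\ell$. Hence $\Lambda\le N^{\xi+o(1)}$ whp.

By Lemma 2(b), a node of maximal degree whp has order $k_{\max}K^2/N$ neighbours among the singletons with degree in $[K,2K]$. Its class has size $N^{o(1)}$. The corresponding row of $S$ therefore has norm at least $N^{\xi-o(1)}$.

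*The range $\gamma>2+\sqrt2$.* Fix a small $\epsilon>0$ and write $S=S_1+S_2+S_3$. Here $S_1$ keeps the cells with both degrees at most $L$, $S_2$ keeps those with $n_kn_{k'}\le N^\epsilon$, and $S_3$ keeps the rest.

For $S_3$, both $\sigma$ and $\zeta=N^{-\epsilon/2}$ decay as powers of $N$. For a large fixed even $\ell$, (9) shows that every diagram with a merged cell contributes $o(1)$. In the other diagrams some class has degree above $L$, which gives a factor $o(1)$ by (D1). Hence $\|S_3\|\to0$ in probability.

By Lemma 1, the entries of $S_1$ are $(1+o(1))[k(k-1)n_k\,k'(k'-1)n_{k'}]^{1/2}/M$, so $\|S_1\|\to\nu$. By (D2), $S_1$ and $S_2$ act on disjoint sets of classes. Thus
$$\Lambda=\max(\nu,\|S_2\|)+o(1).$$

The matrix $S_2$ is entrywise dominated by the adjacency matrix of the multigraph $H$ that $\mathbf c$ induces on the classes of size at most $N^\epsilon$. By Lemma 2(a), a multigraph with $E$ edges and degrees $d_v$ has on average at most $CN^{2E\epsilon}M^{-E}\prod_v\sum_kk^{d_v}$ copies in $H$. Up to factors $N^{O(\epsilon)}$, (3) gives:

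| Subgraph | Bound on the mean | Vanishes for |
|---|---|---|
| self-loop, double edge, triangle | $(K^3/N)^E$ | $\gamma>3$ |
| path with three edges | $K^{10}/N^3$ | $\gamma>10/3$ |
| star with three edges | $K^{10}/N^3+\sigma^3$ | $\gamma>2+\sqrt2$ |
| path with two edges | $K^7/N^2$ | $\gamma>7/2$ |
| single edge | $K^4/N$ | $\gamma>4$ |

Since $2+\sqrt2>10/3$, whp every component of $H$ is a path with at most two edges. There is at most one edge per component if $\gamma>7/2$, and none if $\gamma>4$. So $\|S_2\|$ is at most $\sqrt2$, $1$ and $0$ respectively.

Conversely, the order $K$ singletons with degree in $[K,2K]$ have link probabilities of order $K^2/N$. By Lemma 2(b) and the second moment method, whp they span a link if $\gamma<4$, and a path with two edges if $\gamma<7/2$. The corresponding entries of $S_2$ are $1-o(1)$, so the bounds are attained.

Finally, for every $\gamma>7/2$ we have shown $\nu-o(1)\le\Lambda\le\max(\nu,1)+o(1)$, which gives the last claim. ∎

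## 5. Discussion

The failures found here share one cause. Around degree $N^{1/\gamma}$ the classes have bounded size, so one chance link between two of them is read as a connection probability of order one. Such links exist when $\gamma<4$. The null model turns them into bicliques, and the proxy turns them into spurious branching. A finite second moment of the degrees is therefore not enough to justify either use of the measured correlations.

Theorem 2 restricts the possible remedies. A kernel that avoids the spurious bicliques for $3<\gamma<4$ must fall short of some measured cell counts by more than any constant factor, as smoothing would. Alternatively, one can fix $J$ exactly [14]. A graph from any ensemble (1) is uniform given its degrees and $J$, so that choice yields an exactly valid test. It still freezes all links between singletons, and it leaves $\Lambda$ unchanged.

Our results have limits. They are asymptotic and some exponents are small, for instance $\xi<1/12$. We make no claim about the size of these effects in the protein networks of [1], nor about its entropy formula. Theorem 3 concerns the position of the threshold, not the size of the giant component, and we have not determined the limit of $\Lambda$ at the three boundary values. For even loops with $\gamma\le2+\sqrt{1-1/b}$ we have shown only that the growth exponents agree, which does not establish that the test is calibrated. Finally, our proofs use $p(1)>0$.

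## Appendix. Link probabilities in the ensembles

### A.1. Proof of Lemma 1

We use switchings [15]. Let $\mathcal N(\cdot)$ denote neighbourhoods. By (D1), each $\mathcal N(u)$ has volume $o(N)$.

Fix $j$ with $p(j)>0$, let $V$ be its class, and put $\pi=jn_j/M$. By (D2), every class has volume at least $KN^{-o(1)}$. So we can split every other class into pieces $U$ of two kinds: single nodes of degree at least $\log^2N$, and sets of volume between $\log^2N$ and $3\log^2N$.

Links inside a piece of the second kind are rare. Replace an internal link $uv$, and a link $u'v'$ avoiding $U\cup\mathcal N(U)$, by $uu'$ and $vv'$. There are at least $M-o(N)$ such moves and at most $\mathrm{vol}(U)^2$ reverse moves. Each further internal link thus costs a factor $O(\log^4N/N)$. Except with negligible probability, there are fewer than $\log N$ internal links.

Condition on the graph inside $U$, and let $D\sim\mathrm{vol}(U)$ be the number of links leaving $U$. Let $P_i$ be the probability that $i$ of them end in $V$. Choose oriented links $(u,v)$ and $(u',v')$ with
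$$u\in U,\quad v\notin U\cup V,\quad u'\in V\setminus\mathcal N(u),\quad v'\notin U\cup\{v\}\cup\mathcal N(v),$$
and replace them by $uu'$ and $vv'$. This raises $i$ by one, and can be done in $(D-i)(\pi M-o(N))$ ways.

A reverse move chooses a link $uu'$ from $U$ to $V$, and an oriented link $(v,v')$ with $v\notin U\cup V\cup\mathcal N(u)$ and $v'\notin U\cup\{u'\}\cup\mathcal N(u')$. There are $(i+1)((1-\pi)M-o(N))$ choices. Hence, uniformly,
$$\frac{P_{i+1}}{P_i}=(1+o(1))\frac{D-i}{i+1}\,\frac{\pi}{1-\pi}.$$
So $i$ lies stochastically between two binomial variables with parameters $D$ and $\pi\pm o(1)$.

Chernoff's bound and a union bound over the pieces give $J_{kj}=(1+o(1))\pi kn_k$ for all $k\ne j$, except with negligible probability. The case $k=j$ follows from $\sum_kJ_{kj}=jn_j$. Letting $L$ grow slowly enough makes this uniform in $j\le L$. Finally, (2) gives $\sum_{v\ne u}q_{uv}=(1-1/N)k_u$. ∎

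### A.2. Proof of Lemma 2

*Summing out the leaves.* Let $g$ be the graph induced on the inner nodes. It determines $r_u=k_u-\deg_gu$ and $2s=n_1-\sum_ur_u$. If these numbers are nonnegative, $g$ has $n_1!/(2^ss!\prod_ur_u!)$ completions. Each has weight $y_{11}^s\prod_uy_{k_u1}^{r_u}\prod_{uv\in g}y_{uv}$.

Adding a link $uv$ lowers $r_u$ and $r_v$ by one and raises $s$ by one. So in any ensemble (1) with all $y_{k1}>0$,
$$\frac{\mathrm{Prob}(g+uv)}{\mathrm{Prob}(g)}=\frac{y_{uv}\,y_{11}}{y_{k_u1}\,y_{k_v1}}\cdot\frac{r_ur_v}{2(s+1)}.\tag{A.1}$$
For regular $q$ these odds equal
$$(1+o(1))\,y_{uv}\,\frac{r_u}{k_u}\,\frac{r_v}{k_v}\,\frac{M}{2(s+1)}.\tag{A.2}$$
Call an inner node *light* if its degree is at most $L$, and *heavy* otherwise. The heavy nodes have volume $o(N)$. If $v$ is light, (A.2) reduces to $(1+o(1))r_ur_v/(2s+2)$. Regularity also gives $\sum_{v\text{ heavy}}q_{uv}=o(k_u)$ for every $u$.

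*Concentration of $s$.* Put $w=n_1/M$ and $z=2s/M$. Then $\sum_ur_u=M(w-z)$, and $g$ has $M(1-2w+z)/2$ links. Condition on the links of $g$ at heavy nodes, and let $P_i$ be the probability of $i$ light–light links. Summing (A.2) over the absent light pairs gives
$$\frac{P_{i+1}}{P_i}=\frac{(w-z)^2+o(1)}{z(1-2w+z)+o(1)} .$$
The denominator lies in $(0,1]$, and the numerator minus the denominator is $w^2-z+o(1)$. The ratio is thus at least $1+\epsilon/2$ for $z\le w^2-\epsilon$, and at most $1-\epsilon/2$ for $z\ge w^2+\epsilon$. Except with negligible probability,
$$z=w^2+o(1).\tag{A.3}$$

Each conditioning below leaves at most $k_{\max}+O(1)=o(N)$ links undetermined. Outside a negligible event, (A.3) therefore holds for all completions of the conditioned configuration.

*Part (a).* Condition on the inner pairs outside $F$. By (A.2) and (A.3), each pair in $F$ has conditional odds at most $Cy_{uv}$, whatever the other pairs do. Its conditional probability is then at most $Cq_{uv}$, which proves (a).

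*The law of $r_u$.* Let $Z$ be the set of endpoints of $F$, and take $u\in Z$. Condition on all inner pairs except those joining $u$ to light nodes outside $Z$. Let $\tilde k_u$ be $k_u$ minus the number of conditioned links at $u$, and let $P_i$ be the probability of $i$ further inner links at $u$.

The available light nodes satisfy $\sum_vr_v=M(w-w^2)+o(N)$. So (A.2) gives
$$\frac{P_{i+1}}{P_i}=(1+o(1))\frac{\tilde k_u-i}{i+1}\,\frac{1-w}{w}.$$
Hence $r_u=\tilde k_u-i$ lies stochastically between two binomial variables with parameters $\tilde k_u$ and $w\pm o(1)$.

*Part (b).* Condition on the inner pairs not containing $u$. As in (a), the number of heavy neighbours of $u$ is dominated by a sum of independent indicators with mean $o(k_u)$. For $k_u\ge\log^2N$, Chernoff's bound gives $\tilde k_u\sim k_u$, and then $r_u\sim wk_u$, except with negligible probability.

These estimates are unaffected by changing the pairs in $F$. Given the other pairs, (A.2) and (A.3) now make all conditional odds on $F$ equal to $(1+o(1))y_{uv}$. This proves (b).

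*Part (c).* By (a), with probability $1-o(1)$ no node of $Z$ has a heavy neighbour or a neighbour in $Z$. In that case $\tilde k_u=k_u$ for all $u\in Z$. The conditioning used for $r_u$ fixes all other $r_v$ with $v\in Z$. These variables are therefore asymptotically independent binomials with parameters $k_u$ and $w$.

Adding the links of $F$ one at a time in (A.2) gives, up to a negligible error,
$$\mathrm{Prob}(F\subset g)=(1+o(1))\frac{\prod_uw^{i_u}(k_u)_{i_u}}{(w^2M)^{|F|}}.$$
Since $\sum_ui_u=2|F|$, the powers of $w$ cancel. ∎
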